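# Continuous-Time Satisfaction of Convex Path Constraints via Integrated Penalties: Nearly Tight First-Order Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many first-order evaluations a deterministic method needs to satisfy convex path constraints within $\delta$ at all times, when it sees them only through integrals of an exterior penalty over a fixed grid. This is the information used by the successive convexification framework of Elango et al. Our bounds are worst-case over the number of decision variables, for feasible problems whose constraints are smooth in those variables and Lipschitz in time. With the quadratic penalty and $N\le1/\delta$ equal intervals, the answer is $N^{-1/4}\delta^{-3/4}$. With a penalty of power $2\le p\le\log(1/\delta)$, it is $\delta^{-1/2}(N\delta)^{-1/(2p)}$. The lower bound comes from a constraint whose inter-sample peaks leave no trace in the integrals. The upper bound is attained by a sequential convex programming algorithm. For the quadratic penalty and fixed $N$, the exponent $3/4$ drops to $3/5$ when the constraints depend on a bounded number of unknown linear outputs, and to $1/2$ when a point satisfying them with a fixed margin is supplied. Both exponents are sharp. The prox-linear method, under its standard step-size bound, can need order $\delta^{-3}$ iterations.

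## 1 Introduction

A planned trajectory must respect its path constraints between the nodes of the discretization grid as well as at the nodes. One way to enforce this is to integrate an exterior penalty of the constraints along the trajectory and require the integrals to be small [2, 3]. Elango et al. [1] built a sequential convex programming (SCP) framework on this idea, which now supports general-purpose software [4] and applications such as legged locomotion [5]. They showed that a tolerance $\epsilon$ on the integrated squared violation limits the pointwise violation to $O(\epsilon^{1/3})$, so that accuracy can be improved without refining the grid. This leaves open what such accuracy costs, and how much of the cost is due to the reformulation itself.

Methods for a continuum of convex constraints can be grouped by the information they use. *Pointwise methods* evaluate the constraints at times of their choosing. Primal-dual methods of this kind reach violation $\delta$ in about $\delta^{-2}$ iterations [7], or $\delta^{-1}$ for smooth constraints that are concave in the index [8]. *Integral methods* receive only the values and gradients of the penalty integrals, as in [1, Sec. 5]. For the quadratic penalty, the best dimension-free guarantee known to us is $O(\delta^{-3/2})$. It follows by applying the accelerated gradient method [9] to the sum of the integrals and then using the pointwise bound of [1]. The recent method of Obozov and Gasnikov [10], which is optimal for general smooth convex functions in every dimension, gives the same order in high dimension. The classical lower bound for one time-invariant constraint is $\Omega(\delta^{-1/2})$ [11].

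We close this gap. For the quadratic penalty on a fixed grid, and under Assumption 1 below, the optimal numbers of evaluations are as follows, up to powers of $\log(1/\delta)$.

| Path constraints | Evaluations | Result |
|---|---|---|
| Smooth and convex | $\delta^{-3/4}$ | Theorems 6, 14 |
| Affine, or functions of a bounded number of linear outputs | $\delta^{-3/5}$ | Theorem 16 |
| Satisfied with a fixed margin at a given point | $\delta^{-1/2}$ | Theorem 17 |

For the first class we also determine the roles of the grid and the penalty. With $N\le1/\delta$ equal intervals and a penalty of power $p$, continuous-time satisfaction costs a factor $(N\delta)^{-1/(2p)}$ more than a time-invariant constraint, up to logarithms. A sparse grid therefore has a polynomial price, which no choice of relaxation tolerance, penalty weight, or step size removes. Higher powers, such as the cubic used in [6], reduce this price.

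For the lower bound, we construct a convex constraint with a narrow peak in every interval. At every value of the decision variables, its integrals equal those of a time-invariant quadratic constraint. The quadratic is the classical hard instance of [9, 11].

The upper bound combines (i) steps that either reduce the violation or produce a cutting plane, as in accelerated level and cutting-plane methods [12, 13, 10]; (ii) a regularized version of the method of inscribed ellipsoids [14]; and (iii) a sparse-grid approximation in the spirit of [15]. The closest algorithm is that of [10], which also bounds the number of cuts by a regularized determinant. Our improvement comes from showing that all cuts lie near a subspace of small dimension, because time is one-dimensional and the iterates follow a short path.

These results concern information, in exact arithmetic. The dimension of the hard instances is proportional to the number of evaluations, and we make no claim about real-time performance.

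## 2 Problem Formulation

This section specifies the problems, the information available to a method, and the measure of complexity.

### 2.1 Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. We write $|s|_+=\max\{0,s\}$ and $v^{\otimes2}=vv^\top$. Gradients are column vectors, taken with respect to the decision vector $z$. The function equal to one on a set $E$ and zero elsewhere is $1_E$.

Throughout, $0<\delta\le\delta_0$, $\ell=\log(1/\delta)$, $1\le N\le1/\delta$, and $2\le p\le\ell$. The positive constants $\delta_0$ and $c$ are absolute. Constants in $O(\cdot)$ depend only on the number of constraints $n_g$ and, in Section 5.1, on the number of outputs $n_o$.

### 2.2 Optimal Control Problem

We take the convex setting of [1, Sec. 5], with linear dynamics on the horizon $[0,1]$ and a linearly parameterized control input. The state and input are then affine in the vector $z\in\mathbb R^d$ of initial state and control coefficients. After substitution, the task is

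$$
\text{find } z\in\mathcal Z\ \text{ such that }\ g_i(t,z)\le0\quad\text{for all } t\in[0,1],\ i=1,\dots,n_g. \tag{1}
$$

The known closed convex set $\mathcal Z\subseteq\mathbb B$ encodes boundary conditions, control bounds, and any prescribed bound on the cost. Remark 15 treats cost minimization. An affine equality constraint is written as two inequalities.

**Assumption 1.** Each $g_i$ is continuous on $[0,1]\times\mathbb R^d$, and the following hold.

1. The function $g_i(t,\cdot)$ is convex with 1-Lipschitz gradient, and $\|\nabla g_i(t,z)\|\le1$ for $z\in\mathbb B$.
2. For $z,z'\in\mathbb B$, the functions $g_i(\cdot,z)$ and $\nabla g_i(\cdot,z)$ are 1-Lipschitz, and $\nabla g_i(\cdot,z)-\nabla g_i(\cdot,z')$ is $\|z-z'\|$-Lipschitz.
3. Problem (1) has a solution $z^\star$.

The unit constants amount to a choice of scaling. For example, items 1 and 2 hold after scaling if the system data are bounded, the input is a first-order-hold, and the constraints are convex quadratics with coefficients Lipschitz in time. Items 1 and 3 give $g_i\le2$ on $[0,1]\times\mathbb B$.

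### 2.3 Constraint Reformulation and Complexity

Divide $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$, and define

$$
\xi_k(z)=\sum_{i=1}^{n_g}\int_{I_k}|g_i(t,z)|_+^p\,\mathrm dt. \tag{2}
$$

A *query* at $z\in\mathbb R^d$ returns $\xi_k(z)$ and $\nabla\xi_k(z)$ for all $k$. A *method* is a deterministic procedure that knows $\mathcal Z,n_g,N,p,\delta$, learns about $g$ only by queries, and outputs a point of $\mathcal Z$. Its other computations are unrestricted. In particular, it may impose $\xi_k\le\epsilon$ as in [1] and vary $\epsilon$ at will.

**Definition 2.** A point $z\in\mathcal Z$ is *$\delta$-feasible* if $g_i(t,z)\le\delta$ for all $i$ and $t$. The *complexity* of a class of problems is the least $K$ such that some method finds a $\delta$-feasible point within $K$ queries for every problem in the class, in every dimension $d$.

We use the following variant of the pointwise bound in [1, Sec. 3.3].

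**Lemma 3.** If $z\in\mathbb B$, $0<s\le1/N$, and $\xi_k(z)\le(s/2)^{p+1}$ for all $k$, then $g_i(t,z)\le s$ for all $i,t$.

*Proof.* If $g_i(t,z)>s$ for some $t\in I_k$, then $g_i(\cdot,z)>s/2$ on a subinterval of $I_k$ of length $s/2$. This contradicts the bound on $\xi_k$. ∎

## 3 Lower Bound

This section constructs a path constraint that the integrals (2) cannot distinguish from a hard quadratic.

### 3.1 A Hard Quadratic

Given an integer $K\ge0$, let $n=2(K+1)$ and $d=3(K+1)$. For orthonormal $b_1,\dots,b_n\in\mathbb R^d$, with $b_0=0$, set

$$
M=\sum_{i=1}^n(b_i-b_{i-1})^{\otimes2},\qquad z^\star=\frac1{\sqrt n}\sum_{i=1}^nb_i,\qquad \hat b=\sqrt{\frac2n}\sum_{i>n/2}b_i,
$$

$$
Q(z)=(z-z^\star)^\top M(z-z^\star),\qquad R(z)=n^{-2}\langle\hat b,z-z^\star\rangle^2. \tag{3}
$$

The next lemma is the standard resisting-oracle argument [9, 11].

**Lemma 4.** We have $n^{-2}\hat b^{\otimes2}\preceq M\preceq4I$, and hence $R\le Q$. For every deterministic procedure making at most $K$ evaluations of $(Q,\nabla Q)$, the $b_i$ can be chosen so that its output $\hat z$ satisfies $\langle\hat b,\hat z-z^\star\rangle^2=1/2$.

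*Proof.* Telescoping and Cauchy–Schwarz give $\langle b_i,x\rangle^2\le i\,x^\top Mx$. Thus $\langle\hat b,x\rangle^2\le\sum_{i>n/2}\langle b_i,x\rangle^2\le n^2x^\top Mx$. The bound $M\preceq4I$ follows from $(s-s')^2\le2s^2+2s'^2$.

Next, write

$$
Q(z)=\big(\langle b_1,z\rangle-n^{-1/2}\big)^2+\sum_{i=2}^n\langle b_i-b_{i-1},z\rangle^2.
$$

If $z$ is orthogonal to $b_j,\dots,b_n$, then $Q(z)$ and $\nabla Q(z)$ are determined by $z,b_1,\dots,b_j$. We may assume exactly $K$ evaluations. At the $j$th, choose $b_j$ orthogonal to the first $j$ evaluation points and to the earlier $b_i$, and answer accordingly. At the end, choose $b_{K+1},\dots,b_n$ orthogonal to all evaluation points, to $\hat z$, and to the earlier $b_i$. This is possible because $d=n+K+1$. All answers are consistent with the resulting $Q$. Finally, $\langle\hat b,\hat z\rangle=0$ and $\langle\hat b,z^\star\rangle=1/\sqrt2$. ∎

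### 3.2 Concealing an Inter-Sample Violation

We now add a time-dependent multiple of $R$ to the constraint. The rest of the constraint can be adjusted to cancel its effect on the integral exactly, without losing convexity.

**Lemma 5.** Let $\nu$ be a probability measure, and let $\phi\ge0$ be bounded with $\|\phi\|_{L^p(\nu)}\le1/(12p)$. There is a convex function $P$ with 9-Lipschitz gradient such that $0\le P\le Q$ and

$$
\int\big(P(z)+\phi(t)R(z)\big)^p\,\mathrm d\nu(t)=Q(z)^p\qquad\text{for all }z\in\mathbb R^d. \tag{4}
$$

*Proof.* See Appendix A. ∎

**Theorem 6.** The complexity of the problems satisfying Assumption 1 is at least

$$
c\,p^{-1/2}\,\delta^{-1/2}(N\delta)^{-1/(2p)}.
$$

*Proof.* Fix a method making at most $K$ queries, and take $\mathcal Z=\mathbb B$. We use one constraint $g$; any others are set to $-1$.

Suppose first that $195N\delta\le1$. Fix a smooth function $\varpi:\mathbb R\to[0,1]$ supported in $[0,3]$, with maximum 1 and $|\varpi'|\le1$. A *bump of height $h$* is a translate of $h\varpi(t/h)$. It is 1-Lipschitz and has width at most $3h$. Let $\chi$ be $1/N$-periodic, with one bump of height $h=65\delta$ in each $I_k$.

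Let $\nu$ be the uniform probability measure on $I_1$, and put $\phi=n^2\chi$. Since $\|\phi\|_{L^p(\nu)}\le n^2h(3Nh)^{1/p}$, Lemma 5 applies whenever

$$
n\le(780\,p\,\delta)^{-1/2}(195N\delta)^{-1/(2p)}. \tag{5}
$$

In that case, define

$$
g(t,z)=\tfrac1{32}\Big(P(z)+\chi(t)\langle\hat b,z-z^\star\rangle^2\Big).
$$

This function is convex in $z$, and it vanishes with its gradient at $z^\star$. Its gradient is $11/32$-Lipschitz, and so has norm at most $22/32$ on $\mathbb B$. The three Lipschitz constants in item 2 of Assumption 1 are at most $1/8$, $1/8$, and $\|z-z'\|/16$. Thus Assumption 1 holds.

By (4) and periodicity,

$$
\xi_k(z)=N^{-1}\big(Q(z)/32\big)^p\qquad\text{for all }k\text{ and }z.
$$

Each query can therefore be answered from one evaluation of $(Q,\nabla Q)$. With the $b_i$ of Lemma 4, the output satisfies $\max_tg(t,\hat z)\ge h/64>\delta$. A successful method must consequently violate (5).

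If $195N\delta>1$, take $g=Q/32$. Then $g(t,\hat z)\ge R(\hat z)/32=1/(64n^2)$, so success requires $n\ge1/(8\sqrt\delta)$. In this case $(N\delta)^{-1/(2p)}<4$.

Since $n=2(K+1)$, both cases give the claim for small enough $\delta_0$. ∎

**Remark 7.** This instance is a convex optimal control problem in the sense of [1]: take the constant input $u(t)=z$, zero cost, and the continuously differentiable path constraint $g(t,u)\le0$. The relaxed constraints $\xi_k\le\epsilon$ hold strictly near $z^\star$ for every $\epsilon>0$. As the constraint is scalar, the mixing matrix of [1, Rem. 6] provides no further information.

The exponent of $\delta$ is unchanged on any other fixed grid, even if node constraints are added.

**Corollary 8.** Consider any fixed grid with $N$ intervals, and let each query also return $g$ and $\nabla g$ at the nodes. The complexity is at least $c\,p^{-1/2}(N\delta)^{-(p+1)/(2p)}-1$.

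*Proof.* By decreasing $c$, we may assume $585N\delta\le1$. Choose an open interval of length $1/N$ containing no node. Let $\omega:[0,1]\to[0,1/(4N)]$ be smooth and 1-Lipschitz, zero outside this interval, and equal to $1/(4N)$ on its middle third. Let $\chi$ be one bump of height $h=65\delta$ in that middle third.

Take $\mathrm d\nu\propto\omega^p\,\mathrm dt$ and $\phi=4Nn^2\chi$. Then $\|\phi\|_{L^p(\nu)}\le4n^2Nh(9Nh)^{1/p}$, so Lemma 5 applies for $n$ up to a constant times $p^{-1/2}(N\delta)^{-(p+1)/(2p)}$. Put

$$
g=\tfrac1{32}\,\omega\,(P+\phi R)=\tfrac1{32}\big(\omega P+\chi\langle\hat b,z-z^\star\rangle^2\big).
$$

Assumption 1 holds because $P\le16$ and $\|\nabla P\|\le18$ on $\mathbb B$. All node data vanish, and the only nonzero integral is a fixed multiple of $Q^p$. Lemma 4 again gives a violation of at least $h/64>\delta$. ∎

## 4 A Nearly Optimal Solution Method

This section develops an SCP algorithm that matches Theorem 6 up to logarithmic factors. Assumption 1 is in force throughout.

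### 4.1 Merit Function

Fix $r\ge p$ and weights $\theta_i>0$. For bounded measurable $e,h:[0,1]\to\mathbb R^{n_g}$, define

$$
\|e\|_k=\Big(\sum_i\theta_i\int_{I_k}|e_i|^p\Big)^{1/p},\qquad
\|e\|_X=\Big(\sum_k\|e\|_k^r\Big)^{1/r},\qquad
[e,h]=\sum_i\int_0^1e_ih_i.
$$

The merit function is $F(z)=\big\||g(\cdot,z)|_+\big\|_X$. It is convex, and $F(z^\star)=0$. For each choice of weights below, $F$ and $\nabla F^2$ can be computed from queries.

Let $H(e)=\frac12\|e\|_X^2$. At $e\ge0$, its derivative is $h\mapsto[y,h]$, where

$$
y_i(t)=\|e\|_X^{2-r}\,\|e\|_k^{r-p}\,\theta_i\,e_i(t)^{p-1},\qquad t\in I_k,
$$

with $y=0$ if $e=0$. We call $y$ the *multiplier* of $e$. It is nonnegative and vanishes wherever $e$ does. The next lemma expresses the standard uniform smoothness of such norms.

**Lemma 9.** Let $e,e^\star\ge0$ have multipliers $y,y^\star$, and put $D=H(e^\star)-H(e)-[y,e^\star-e]\ge0$. For every $h$,

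$$
|[y,h]|\le\|e\|_X\|h\|_X,\qquad |[y-y^\star,h]|\le\sqrt{2rD}\,\|h\|_X.
$$

*Proof.* See Appendix B. ∎

### 4.2 Convex Subproblem and Algorithm

A *cut* is a pair $(a_j,v_j)$, representing the halfspace $\langle a_j,v_j-z\rangle\ge0$. Given a list of cuts and $\mu>0$, the subproblem is

$$
\begin{aligned}
\underset{v\in\mathcal Z,\ \Sigma\succ0}{\text{minimize}}\quad&\Psi(v,\Sigma)=\mu\|v\|^2+\operatorname{tr}(\mu\Sigma-I)-\log\det(\mu\Sigma)\\
\text{subject to}\quad&\|\Sigma^{1/2}a_j\|\le\langle a_j,v_j-v\rangle\quad\text{for every cut.}
\end{aligned}\tag{6}
$$

This is a convex program in $(v,\Sigma^{1/2})$. It seeks a large ellipsoid inside all the halfspaces, with center in $\mathcal Z$. The objective is nonnegative and has compact sublevel sets, so a minimizer exists whenever (6) is feasible.

> **Algorithm 1.** Given $\eta>0$, $\tau\in(0,1)$, $\mu>0$, and $w\in\mathcal Z$, start with no cuts. While $F(w)>\eta$:
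>
> 1. Solve (6) to obtain a center $v$.
> 2. Set $q=(1-\tau)w+\tau v$. Evaluate $F(q)$ and $a=\nabla(\frac12F^2)(q)$.
> 3. If $F(q)\le\max\{\eta,(1-\tau/2)F(w)\}$, set $w\leftarrow q$ (*descent step*). Otherwise add the cut $(a,v)$ (*null step*).
>
> Output $w$.

If $F\le F_0$ on $\mathbb B$, with $F_0>\eta$, the number of descent steps is at most

$$
S=\lceil2\Lambda/\tau\rceil,\qquad\Lambda=\log(F_0/\eta). \tag{7}
$$

Null steps are counted by the following regularized form of the volume argument in [14]. The subspace in it is used only in the analysis.

**Lemma 10.** Suppose the first $J$ cuts have margins $m_j=\langle a_j,v_j-z^\star\rangle>0$. Suppose also that, for some number $A$ and subspace $V$,

$$
\|a_j\|\le Am_j,\qquad\operatorname{dist}(a_j,V)\le\sqrt{\mu/2}\;m_j,\qquad j=1,\dots,J.
$$

Then $J\le5\mu+5\dim V\cdot\log(1+2A^2/\mu)$.

*Proof.* See Appendix C. ∎

### 4.3 Structure of the Cuts

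Consider a null step, and put $q^\star=(1-\tau)w+\tau z^\star$. Let $e=|g(\cdot,q)|_+$ and $e^\star=|g(\cdot,q^\star)|_+$, with multipliers $y$ and $y^\star$. The gradients of $\frac12F^2$ at $q$ and $q^\star$ are

$$
a=\sum_i\int_0^1y_i\nabla g_i(t,q)\,\mathrm dt,\qquad a^\star=\sum_i\int_0^1y_i^\star\nabla g_i(t,q^\star)\,\mathrm dt.
$$

Both $q^\star$ and $a^\star$ change only at descent steps. Define $E(z)=\{(i,t):g_i(t,z)>0\}$ and

$$
B_i(t)=g_i(t,q^\star)-g_i(t,q)-\langle\nabla g_i(t,q),q^\star-q\rangle.
$$

A convex function $f$ with 1-Lipschitz gradient satisfies $\|\nabla f(x)-\nabla f(x')\|^2\le2\big(f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\big)$ [9, Thm. 2.1.5]. Hence

$$
\|\nabla g_i(t,q)-\nabla g_i(t,q^\star)\|\le\sqrt{2B_i(t)}. \tag{8}
$$

**Lemma 11.** At a null step, $F(q)>\eta$ and $F(q^\star)\le F(q)$. The margin $m=\langle a,v-z^\star\rangle$ satisfies

$$
m\ge F(q)^2/4,\qquad [y,B]\le\tau m. \tag{9}
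$$

Moreover, let $u\perp a^\star$, $h_i(t)=\langle\nabla g_i(t,q^\star),u\rangle$, and $E=E(q)\cup E(q^\star)$. Then

$$
|\langle a,u\rangle|\le\sqrt{2r\tau m}\,\|h1_E\|_X+\sum_i\int_0^1y_i\,\big|\langle\nabla g_i(t,q)-\nabla g_i(t,q^\star),u\rangle\big|\,\mathrm dt. \tag{10}
$$

*Proof.* The failed test gives $F(q)>\eta$ and $F(q)>(1-\tau/2)F(w)$. By convexity,

$$
F(q^\star)\le(1-\tau)F(w)\le(1-\tau/2)F(q).
$$

It follows that $H(e)-H(e^\star)\ge\tau F(q)^2/4$. We have $g(\cdot,q)=e$ wherever $y>0$, and $g(\cdot,q^\star)\le e^\star$ everywhere. Therefore

$$
\begin{aligned}
\tau m=\langle a,q-q^\star\rangle&=[y,\,g(\cdot,q)-g(\cdot,q^\star)+B]\\
&\ge[y,e-e^\star]+[y,B]\\
&=H(e)-H(e^\star)+D+[y,B].
\end{aligned}
$$

Since $D$ and $[y,B]$ are nonnegative, this proves (9) and $D\le\tau m$. Finally,

$$
\langle a,u\rangle=\langle a-a^\star,u\rangle=[y-y^\star,h1_E]+\sum_i\int_0^1y_i\langle\nabla g_i(t,q)-\nabla g_i(t,q^\star),u\rangle\,\mathrm dt,
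$$

and Lemma 9 gives (10). ∎

In particular, every cut has positive margin. The pair $(z^\star,sI)$ is thus feasible for (6) when $s>0$ is small, so Algorithm 1 is well defined.

Successive values of $q^\star$ are at most $2\tau$ apart. Along such a sequence, the constraint gradients at all times stay close to a small subspace.

**Lemma 12.** Let $z_0,\dots,z_{S'}\in\mathbb B$, with $S'\le S$ and $\|z_{s+1}-z_s\|\le2\tau$. Put $\kappa=\lfloor\log_2S\rfloor+2$. There is a subspace $V_0$ of dimension at most $n_g(\kappa S+\lceil1/\tau\rceil)$ such that

$$
\operatorname{dist}\big(\nabla g_i(t,z_s),V_0\big)\le\kappa\tau\qquad\text{for all }i,t,s.
$$

*Proof.* By *$j$ samples* of a function on $[0,1]$, we mean its values at the midpoints of $j$ equal subintervals. Every value of a $\lambda$-Lipschitz function is within $\lambda/(2j)$ of one of them.

For each $i$, take $\lceil1/\tau\rceil$ samples of $\nabla g_i(\cdot,z_0)$. For $s\ge1$, let $j_s$ be the largest power of two dividing $s$, and take $j_s$ samples of

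$$
\nabla g_i(\cdot,z_s)-\nabla g_i(\cdot,z_{s-j_s}).
$$

This difference is $2\tau j_s$-Lipschitz by Assumption 1. Let $V_0$ be the span of all samples, so that each sampled function stays within $\tau$ of $V_0$.

Removing the binary digits of $s$ one at a time writes $\nabla g_i(\cdot,z_s)$ as a sum of at most $\kappa$ sampled functions. This proves the distance bound. Each power of two contributes at most $S$ to $\sum_sj_s$, which proves the dimension bound. ∎

### 4.4 Complexity Bound

**Lemma 13.** Let $\eta\le1/4$, let $F\le F_0$ on $\mathbb B$ with $F_0\ge2$, and suppose that

$$
\|1_{E(z)}\|_X\le\max\{1,F(z)/\eta\}\qquad\text{for all }z\in\mathbb B. \tag{11}
$$

With $\tau=\sqrt\eta$ and $\mu=144r\kappa^2/\tau$, Algorithm 1 stops within $C(r\Lambda^2+n_g\Lambda^3)\eta^{-1/2}$ iterations, where $C$ is absolute.

*Proof.* Consider any finite initial part of the run. Its null steps involve at most $S$ values of $a^\star$. Apply Lemma 12 to the sequence of points $q^\star$, and let $V$ be spanned by $V_0$ and these values of $a^\star$.

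At a null step, write $F=F(q)$. Lemmas 9 and 11, together with (11), give

$$
\|1_E\|_X\le2F/\eta,\qquad \|a\|\le[y,1_{E(q)}]\le F^2/\eta\le4m/\eta.
$$

For a unit vector $u\perp V$, we have $|h_i(t)|\le\kappa\tau$. By (8), (9), and Cauchy–Schwarz, the last term of (10) is at most

$$
\sqrt{2\,[y,1_{E(q)}]\,[y,B]}\le F\sqrt{2\tau m/\eta}.
$$

Using $m\ge F^2/4$ and $\eta=\tau^2$, we obtain

$$
\frac{|\langle a,u\rangle|}m\le\sqrt{8\tau}\left(\frac{2\sqrt r\,\kappa\tau}\eta+\frac1{\sqrt\eta}\right)\le3\kappa\sqrt{\frac{8r}\tau}=\sqrt{\frac\mu2}.
$$

Thus Lemma 10 applies with $A=4/\eta$. Up to absolute constants, $\kappa$ and $\log(1+2A^2/\mu)$ are at most $\Lambda$, and $\dim V$ is at most $n_g\Lambda^2/\tau$. This bounds the number of null steps in every finite part of the run. Adding (7) proves the claim. ∎

**Theorem 14.** Under Assumption 1, Algorithm 1 with suitable parameters finds a $\delta$-feasible point in

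$$
O\big(\ell^3\,\delta^{-1/2}(N\delta)^{-1/(2p)}\big)
$$

queries, all at points of $\mathcal Z$.

*Proof.* Choose $r=\ell$ and $\theta_i=N^{1-p/r}/n_g$, so that

$$
F(z)=\Big(\frac1N\sum_k\big(N\xi_k(z)/n_g\big)^{r/p}\Big)^{1/r}.
$$

The constant function 1 has norm 1. Hence (11) holds, and we may take $F_0=2$. Set

$$
\eta=\frac\delta6\Big(\frac{N\delta}{2n_g}\Big)^{1/p}.
$$

Since $N^{1/r}<3$, the condition $F(w)\le\eta$ implies $\xi_k(w)\le(n_g/N)(3\eta)^p=(\delta/2)^{p+1}$. The output is therefore $\delta$-feasible by Lemma 3. As $\Lambda=O(\ell)$, Lemma 13 gives the query count. ∎

Taking $p=\ell$ gives $O(\ell^3\delta^{-1/2})$ queries even on a single interval.

**Remark 15.** A known continuous convex cost with values in $[0,1]$ can be minimized within $\delta$ at the price of another factor $O(\ell)$. Bisect on a cost bound included in $\mathcal Z$, and abandon a run if the set or subproblem is infeasible or the query budget is exceeded. A completed run returns a $\delta$-feasible point that meets the bound. An abandoned run shows that the bound is below the optimal cost. The same applies to both theorems of the next section.

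## 5 Exploiting Structure

We now fix $p=2$, write $\xi=\sum_k\xi_k$, and consider two properties that lower the complexity.

### 5.1 Few Outputs

We say that a problem *has $n_o$ outputs* if $g_i(t,z)=\hat g_i(t,\Phi(t)z)$, where:

- $\Phi(t)\in\mathbb R^{n_o\times d}$ has rows that are 1-Lipschitz in $t$;
- $\hat g_i(t,\cdot)$ is convex, with a 1-Lipschitz gradient of norm at most 1 on $\Phi(t)\mathbb B$.

Affine constraints have this form with $n_o=n_g$. So do, after scaling, smooth constraints on a low-dimensional state driven by many control parameters. The method is given $n_o$, but neither $\Phi$ nor $\hat g$.

**Theorem 16.** For $p=2$ and $n_o\ge1$, the complexity of the problems that satisfy Assumption 1 and have $n_o$ outputs is at least $\frac12(43N\delta)^{-3/5}-1$ and at most $O(\ell^2\delta^{-3/5})$. The lower bound holds already for one affine constraint.

*Proof. Lower bound.* Use the notation of (3), with $\mathcal Z=\mathbb B$. By Lemma 4, $M-n^{-2}\hat b^{\otimes2}$ is positive semidefinite, with rank at most $n$ and norm at most 4. Hence

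$$
M=\sum_{j=0}^n\lambda_ju_j^{\otimes2},\qquad\|u_j\|=1,\quad0\le\lambda_j\le4,\quad u_0=\hat b,\quad\lambda_0=n^{-2}.
$$

Let $s=1/(15nN)$. For each $j$, take two bumps $\chi_j^+,\chi_j^-$ of height $s\lambda_j^{1/3}$, omitting them if $\lambda_j=0$. Their total width is at most $6(n+1)4^{1/3}s\le1/N$, so they fit in $I_1$ without overlap. Define

$$
g(t,z)=\frac12\sum_{j=0}^n\big(\chi_j^+(t)-\chi_j^-(t)\big)\langle u_j,z-z^\star\rangle.
$$

This affine constraint satisfies Assumption 1. In each pair of bumps, the one with the appropriate sign contributes to (2). With $c_0=\int\varpi^2$, we get

$$
\xi_1(z)=\frac{c_0s^3}4\sum_j\lambda_j\langle u_j,z-z^\star\rangle^2=\frac{c_0s^3}4\,Q(z),
$$

and the other integrals vanish. By Lemma 4, the output can be made to violate the constraint on one of the bumps $\chi_0^\pm$ by $sn^{-2/3}/(2\sqrt2)>n^{-5/3}/(43N)$. Success therefore requires $2(K+1)>(43N\delta)^{-3/5}$.

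*Upper bound.* Choose $r=2$ and $\theta_i=1$. Then $F^2=\xi$, $y=e\le2$, and $F_0=2\sqrt{n_g}$ is admissible. Set $\eta=(\delta/2)^{3/2}$, $\tau=\eta^{2/5}$, and $\mu=128n_g/\tau$. Lemma 3 shows that the output is $\delta$-feasible.

Let $j=\lceil1/\tau\rceil$. Take $j$ samples of each row of $\Phi$, and let $\Pi$ project onto the orthogonal complement of their span. The matrix $W=\int_0^1\Pi\Phi^\top\Phi\Pi\,\mathrm dt$ has trace at most $n_o/(4j^2)$. Its eigenvalues after the largest $n_oj$ are thus at most $j^{-3}$. Let $V_0$ be spanned by the samples and the leading $n_oj$ eigenvectors, or all of them if there are fewer. Then $\dim V_0\le2n_oj$, and

$$
\int_0^1\|\Phi(t)u\|^2\,\mathrm dt\le\tau^3\qquad\text{for unit }u\perp V_0.
$$

Enlarge $V_0$ to $V$ by adding the at most $S$ vectors $a^\star$, and let $u\perp V$ be a unit vector. In (10) we have $|h_i(t)|\le\|\Phi(t)u\|$. Applying the inequality behind (8) to $\hat g_i$ gives

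$$
|\langle\nabla g_i(t,q)-\nabla g_i(t,q^\star),u\rangle|\le\sqrt{2B_i(t)}\,\|\Phi(t)u\|.
$$

By (9), $y\le2$, and Cauchy–Schwarz, each of the two terms in (10) is at most $2\sqrt{n_g\tau m}\,\tau^{3/2}$. Since $m\ge\eta^2/4$,

$$
|\langle a,u\rangle|/m\le8\sqrt{n_g}\,\tau^2/\eta=\sqrt{\mu/2}.
$$

Also, $\|a\|\le\sqrt{n_g}F(q)\le4\sqrt{n_g}\,m/\eta$. As $\dim V=O(\ell/\tau)$, Lemma 10 and (7) bound the number of iterations by $O(\ell^2/\tau)=O(\ell^2\delta^{-3/5})$. ∎

### 5.2 Strict Feasibility

The constraints constructed so far cannot be satisfied strictly at all times. Suppose instead that the method is given $\varsigma$ and a point $\bar z\in\mathbb B$ with $g_i(t,\bar z)\le-\varsigma$ for all $i,t$. This point need not lie in $\mathcal Z$; for instance, it may exceed the cost bound.

We evaluate the integrals at several points on the segment toward $\bar z$. Rescaling about an interior point also underlies radial methods [16]. The comparison of successive levels below is borrowed from De Giorgi's passage from $L^2$ to $L^\infty$ bounds [17].

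**Theorem 17.** Let $p=2$ and $\delta\le\varsigma\le1/4$. The complexity of the problems that satisfy Assumption 1 and are supplied with such a point $\bar z$ is at least $c\,\delta^{-1/2}$ and at most $O\big(\ell^6(\varsigma\delta)^{-1/2}\big)$.

*Proof. Lower bound.* Append a coordinate $\zeta$ to (3). Take $g=Q(z)/32-\zeta/2$, $\mathcal Z=\mathbb B\cap\{\zeta=0\}$, and $\bar z=(0,1)$. Assumption 1 holds, and $g(t,\bar z)\le-1/4$. Lemma 4 gives a violation of at least $1/(64n^2)$.

*Upper bound.* Set

$$
J=\lceil\log_2(128n_g/\delta)\rceil,\qquad\sigma=\frac\delta{4J},\qquad\eta=\frac{\sigma\varsigma}2,\qquad T_jz=\bar z+(1-\sigma)^j(z-\bar z).
$$

The $n_g(J+1)$ functions $g_{i,j}(t,z)=g_i(t,T_jz)$, $0\le j\le J$, satisfy Assumption 1 with the same $z^\star$. Apply Algorithm 1 to this enlarged family, with $r=2$ and $\theta_{i,j}=2^j/(2n_g)$. Then

$$
F(z)^2=\frac1{2n_g}\sum_{j=0}^J2^j\xi(T_jz).
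$$

Each evaluation costs $J+1$ queries, and $F^2\le2^{J+2}$ on $\mathbb B$.

By convexity, $g_{i,j}\le(1-\sigma)g_{i,j-1}-\sigma\varsigma$. Thus $g_{i,j}>0$ implies $g_{i,j-1}>2\eta$. Chebyshev's inequality gives

$$
\|1_{E(z)}\|_X^2\le\frac12+\frac1{2n_g}\sum_{j=1}^J2^j\,\frac{\xi(T_{j-1}z)}{4\eta^2}\le\frac12+\frac{F(z)^2}{2\eta^2},
$$

which implies (11). Since $J$ and $\Lambda$ are $O(\ell)$, Lemma 13 bounds the number of queries by $O(\ell^5\eta^{-1/2})=O\big(\ell^6(\varsigma\delta)^{-1/2}\big)$.

At termination, $\xi(T_Jw)\le2n_g2^{-J}\eta^2\le(\delta/4)^3$. Lemma 3 gives $g_i(t,T_Jw)\le\delta/2$. Finally, $\|w-T_Jw\|\le2J\sigma=\delta/2$, so $w$ is $\delta$-feasible. ∎

## 6 Comparison with the Prox-Linear Method

For zero cost, $N=1$, and $p=2$, the method of [1, Sec. 5.1] moves from $z$ to

$$
\underset{z'\in\mathcal Z}{\operatorname{argmin}}\ \ \gamma\big|\xi(z)-\epsilon+\langle\nabla\xi(z),z'-z\rangle\big|_++\frac1{2\rho}\|z'-z\|^2. \tag{12}
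$$

The step-size condition in its convergence theorem requires $\rho\gamma\beta\le1$, where $\beta$ is a Lipschitz constant of $\nabla\xi$ on $\mathcal Z$. The next example concerns this condition, and does not cover line searches that allow longer steps.

**Proposition 18.** There is a two-dimensional problem, belonging to the classes of both Theorems 16 and 17, and an initial point from which (12) needs at least $\delta^{-3}/384$ iterations to become $\delta$-feasible. This holds for all $\epsilon\ge0$ and $\rho,\gamma>0$ with $\rho\gamma\beta\le1$, even if they vary between iterations.

*Proof.* Let $\chi$ be a bump of height $4\delta$, and take

$$
g(t,z)=\tfrac12\big(\chi(t)z_1-z_2\big),\qquad\mathcal Z=\mathbb B\cap\{z_2\le0\},\qquad\bar z=(0,1).
$$

Since $\xi(0,z_2)=z_2^2/4$ for $z_2\le0$, we have $\beta\ge1/2$. The optimality condition for (12) shows that the next iterate is the projection of $z-s\nabla\xi(z)$ onto $\mathcal Z$, for some $0\le s\le\rho\gamma\le2$.

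For $0\le z_1\le1$, we have $\nabla\xi(z_1,0)=\frac{z_1}2\big(\int\chi^2,-\int\chi\big)$, and $\int\chi^2\le192\delta^3$. Starting from $(1,0)$, the iterates therefore keep $z_2=0$, and $z_1\ge1-192k\delta^3$ after $k$ steps. The violation equals $2\delta z_1$, which exceeds $\delta$ while $k<\delta^{-3}/384$. ∎

## 7 Conclusions

We determined the dimension-free deterministic complexity of enforcing convex path constraints through integrated penalties, under Assumption 1 and up to logarithmic factors. With the quadratic penalty on a fixed grid, the reformulation in [1] supports an exponent of $3/4$ and no better. A bounded number of outputs lowers the exponent to $3/5$. A supplied point with fixed margin, or a penalty of logarithmic power, lowers it to $1/2$.

Open questions include the removal of the logarithmic factors, the sharp dependence on the margin $\varsigma$, and the effect of grids that move during the solve, as they do under time-dilation. A cheaper substitute for subproblem (6) would be needed for real-time use.

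## Appendix

### A Proof of Lemma 5

Norms and integrals of functions of $t$ are taken with respect to $\nu$. Put $\beta=\|\phi\|_p\le1/(12p)$. For $x\in[0,1]$, the map $s\mapsto\|s+x\phi\|_p$ is strictly increasing on $s\ge0$. It is at most 1 at $s=1-\beta$ and at least 1 at $s=1$. There is thus a unique $\psi(x)\in[1-\beta,1]$ such that $f=\psi(x)+x\phi$ satisfies $\|f\|_p=1$. By the implicit function theorem, $\psi$ is smooth.

Differentiating $\int f^p=1$ twice gives

$$
\psi'=-\frac{\int f^{p-1}\phi}{\int f^{p-1}},\qquad
\psi''=-(p-1)\frac{\int f^{p-2}(\psi'+\phi)^2}{\int f^{p-1}}.
$$

The denominator is at least $(1-\beta)^{p-1}\ge1/2$. Hölder's inequality yields $|\psi'|\le2\beta$ and $|\psi''|\le2(p-1)(3\beta)^2$. Hence

$$
\tfrac{23}{24}\le\psi\le1,\qquad-\tfrac1{12}\le\psi'\le0,\qquad-\tfrac1{32}\le\psi''\le0.
$$

Define $P=Q\,\psi(R/Q)$ where $Q>0$, and $P=0$ where $Q=0$. Then $0\le P\le Q$, and (4) holds. Where $Q>0$, with $x=R/Q$,

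$$
\nabla P=(\psi-x\psi')\nabla Q+\psi'\nabla R,
$$

$$
\nabla^2P=(\psi-x\psi')\nabla^2Q+\psi'\nabla^2R+\frac{\psi''}Q(\nabla R-x\nabla Q)^{\otimes2}.
$$

We have $\nabla^2Q=2M$ and $0\preceq\nabla^2R\preceq2M$. Also, $(\nabla Q)^{\otimes2}\preceq4QM$ and $(\nabla R)^{\otimes2}\preceq4QM$, so $(\nabla R-x\nabla Q)^{\otimes2}\preceq16QM$. Therefore

$$
0\preceq\big(\tfrac{23}{12}-\tfrac16-\tfrac12\big)M\preceq\nabla^2P\preceq\tfrac{13}6M\preceq9I.
$$

On the affine subspace $\{Q=0\}$, the bound $0\le P\le Q$ shows that $P$ is differentiable with zero gradient. The formula for $\nabla P$ shows that the gradient is continuous there. Every line either lies in this subspace or meets it at most once. Integrating the Hessian bounds along lines proves that $P$ is convex and that $\nabla P$ is 9-Lipschitz. ∎

### B Proof of Lemma 9

The first inequality holds because the derivative of a norm in direction $h$ is at most $\|h\|_X$ in absolute value.

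For the second, fix bounded $f,h$ and put $n_k(s)=\|f+sh\|_k$. Hölder's inequality gives

$$
|(n_k^p)'|\le p\,n_k^{p-1}\|h\|_k,\qquad(n_k^p)''\le p(p-1)\,n_k^{p-2}\|h\|_k^2.
$$

If $n_k$ never vanishes, the chain rule and $r\ge p$ give $(n_k^r)''\le r(r-1)n_k^{r-2}\|h\|_k^2$. If $n_k(s_0)=0$, then $n_k(s)=|s-s_0|\|h\|_k$, and the same bound holds. Another application of Hölder's inequality shows that $T=\sum_kn_k^r$ satisfies

$$
T''\le r(r-1)\,T^{1-2/r}\|h\|_X^2.
$$

Since $T\mapsto T^{2/r}$ is concave and increasing, the second derivative of $H(f+sh)=\frac12T^{2/r}$ is at most $r\|h\|_X^2$. This also holds if $T(s_0)=0$, because then $H(f+sh)=\frac12(s-s_0)^2\|h\|_X^2$.

Combining this bound at $f=e^\star$ with convexity at $e$ gives

$$
H(e)+[y,e^\star+h-e]\le H(e^\star+h)\le H(e^\star)+[y^\star,h]+\tfrac r2\|h\|_X^2.
$$

Thus $[y-y^\star,h]\le D+\frac r2\|h\|_X^2$. Replace $h$ by $sh$ and optimize over $s\in\mathbb R$. ∎

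### C Proof of Lemma 10

We first show that each cut raises the optimal value of (6) by more than $1/5$. Let $(v,\Sigma)$ be the minimizer used before the cut $(a,v)$ is added, and let $(v',\Sigma')$ be a minimizer afterwards. Denote their objective values by $\Psi$ and $\Psi'$. By simultaneous diagonalization, write

$$
\Sigma=TT^\top,\qquad\Sigma'=TG^2T^\top,\qquad v'-v=Tx,
$$

with $T$ invertible and $G$ diagonal and positive. Let $\bar v=(v+v')/2$, and define

$$
\Sigma_1=T\Big(\frac{I+G}2\Big)^2T^\top,\qquad\Sigma_2=T\Big(G+\frac{x^{\otimes2}}4\Big)T^\top.
$$

Both $(\bar v,\Sigma_1)$ and $(\bar v,\Sigma_2)$ satisfy all the old constraints. For the first pair, this is the triangle inequality. For the second, take an old cut and put $f=T^\top a_j$, $s=\langle a_j,v_j-v\rangle$, and $s'=\langle a_j,v_j-v'\rangle$. Then

$$
a_j^\top\Sigma_2a_j\le\|f\|\,\|Gf\|+\tfrac14\langle f,x\rangle^2\le ss'+\tfrac14(s-s')^2=\Big(\frac{s+s'}2\Big)^2.
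$$

Hence both pairs have objective value at least $\Psi$. Now use

$$
G\preceq\Big(\frac{I+G}2\Big)^2\preceq\frac{I+G^2}2,\qquad\|\bar v\|^2+\tfrac14\|Tx\|^2=\tfrac12\big(\|v\|^2+\|v'\|^2\big).
$$

For either pair, the norm and trace terms of the objective sum to at most the average of their values at the two minimizers. Comparing determinants gives

$$
\frac{\Psi'-\Psi}2\ge\max\left\{\sum_i\log\frac{(1+G_{ii})^2}{4G_{ii}},\ \ \log\Big(1+\frac{x^\top G^{-1}x}4\Big)\right\}.
$$

Each term of the sum is nonnegative. If some $G_{ii}\le1/2$, the sum is at least $\log(9/8)$.

Otherwise $G\succeq I/2$. With $f=T^\top a\ne0$, the new constraint gives $\|Gf\|\le-\langle f,x\rangle\le\|Gf\|\|G^{-1}x\|$. Thus $\|G^{-1}x\|\ge1$ and $x^\top G^{-1}x\ge1/2$, so the second expression is at least $\log(9/8)$. In both cases, $\Psi'-\Psi\ge2\log(9/8)>1/5$.

After $J$ cuts, the optimal value is therefore at least $J/5$. To bound it from above, let $\Pi_V$ be the orthogonal projector onto $V$, and put

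$$
\Sigma^\star=\frac{\Pi_V}{\mu+2A^2}+\frac{I-\Pi_V}\mu.
$$

The hypotheses give $a_j^\top\Sigma^\star a_j\le m_j^2/2+m_j^2/2$, so $(z^\star,\Sigma^\star)$ is feasible. Since $\|z^\star\|\le1$ and $\mu\Sigma^\star\preceq I$, its objective value is at most $\mu+\dim V\cdot\log(1+2A^2/\mu)$. This proves the lemma. ∎
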